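\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\id}{{\rm id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Null controllability of a Navier-Stokes-Lam\'e system]{Null controllability by interface forces for a Navier-Stokes-Lam\'e system with moving interface}
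\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A smooth elastic body with connected boundary, governed by the linear Lam\'e system, moves in a Navier-Stokes fluid inside a bounded container. The interface is a free boundary with the no-slip condition, and neither the body nor the interface is damped. We prove that a force distributed over the whole interface brings both media exactly to rest in a finite, possibly long, time, whatever the shape of the body. In two dimensions this holds for all smooth initial states which satisfy necessary compatibility and isotopy conditions. In three dimensions it holds for small such states, and for large ones if the fluid is allowed to be a Leray-Hopf solution on an intermediate time interval. The linearized system, in contrast, is not null controllable when the body is a ball. The proof exploits the fact that shear waves change the volume of a slightly twisted body.
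\end{abstract}

\maketitle

\section{Introduction}
We consider the partial differential equations (PDE) system which describes an elastic body immersed in a viscous incompressible fluid, under the action of a control force on the interface. The fluid obeys the Navier-Stokes equations in a region which moves with the body, and the body obeys the Lam\'e system. The equations are \eqref{e:fsi} below. We ask whether the force can stop the motion.

Interface forces for this fluid-structure interaction (FSI) have been studied mainly for the linearization, that is the Stokes-Lam\'e system with a fixed interface. The quadratic optimal control problem on a finite time horizon was solved by Lasiecka and Tuffaha \cite{LT} and by Bucci and Lasiecka \cite{BL}. To reach the infinite horizon, Bucci \cite{B} replaced the no-slip condition by the dissipative transmission condition of Avalos and Triggiani \cite{AT2}. This makes the free dynamics exponentially stable, as the theory of \cite{ABL} requires. Some change in the model cannot be avoided. A ball supports radial vibrations, called pressure waves, which leave the fluid at rest (cf.~\cite{AT1}). In the linearized no-slip problem no interface force has any effect on them; see Proposition~\ref{p:ball}.

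Our aim is to show that this obstruction is created by the linearization. Theorem~\ref{t:main} states that the nonlinear free boundary problem, with the no-slip condition and no added dissipation, is null controllable for every smooth body with connected boundary. For smooth compatible data the result is global in two dimensions. In three dimensions it is local for strong solutions, and global if a Leray-Hopf flow is admitted on an intermediate time interval.

Since the force acts on the whole interface, we may prescribe the motion of the interface, solve for each medium, and recover the force from the jump of the stresses. Two difficulties remain. First, the fluid is incompressible, so the volume of the body must be the same at every instant. It is the linearization of this constraint which hides the pressure waves. We follow Coron's return method \cite{Coron} and linearize at a configuration in which a small patch of the interface has been twisted. Shear waves do not change the volume of the undeformed body to first order, but they do change that of the twisted body. We show that they do so at every nonzero frequency, with bounds uniform at high frequencies. They can therefore cancel a volume defect with no loss of derivatives.

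Second, one and the same motion has to stop both media and return the interface to its reference position. We construct closed loops of the interface which stop the fluid. A loop also excites the body, so we prepare in advance exactly the vibration which the loop will cancel. This leads to a fixed point problem. It can be solved because, while the interface is held still, the fluid slows down and the vibration keeps its size.

\subsection{Some bibliographical comments}
Local well-posedness with a moving interface is due to Coutand and Shkoller \cite{CS}; see also \cite{RV}. Global small solutions have been obtained with damping in the solid by Ignatova {\em et al.} \cite{IKLT}, and without it, near a flat equilibrium, by Coutand \cite{Coutand}. Ingimarson and Kukavica \cite{IK} recently proved decay estimates for a damped body of general shape, using the conservation of its volume to estimate the pressure.

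Controllability of a viscous FSI with moving interface is known for rigid bodies \cite{BO,IT,BG} and for a damped beam \cite{BT}. Court \cite{Court} treats stabilization when the deformation of the solid is itself the control. Control results with an undamped structure include the one-dimensional heat-wave system of Zhang and Zuazua \cite{ZZ} and the inviscid hydroelastic waves of Wan and Yang \cite{WY}. For a fluid alone in a fixed domain, global controllability by interior forces is the subject of the recent preprints \cite{NS1,NS2}, which we do not use. We know of no earlier controllability theorem for the Navier-Stokes equations coupled across a moving interface with the system of elastodynamics.

Besides the return method, we borrow Russell's idea of deducing controllability from local decay in the whole space \cite{Russell}. We also use the cost estimate of Chaves-Silva and Lebeau for the Stokes system \cite{CSL}, and a quadratic iteration on shrinking time intervals of the kind found in \cite{ACU}; see also \cite{LTT}.

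\subsection{The PDE problem. Main result}
Let $d=2,3$. Let $\Omega$ and $\Omega_s$ be bounded, connected, open subsets of $\R^d$ of class $C^\infty$, with $\overline{\Omega}_s\subset\Omega$ and $\Gamma_s:=\partial\Omega_s$ connected. Set $\Omega_f=\Omega\setminus\overline{\Omega}_s$ and $\Gamma_f=\partial\Omega$. The unit normal $\nu$ on $\Gamma_s$ points out of the solid, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\Gamma_s)$. Spaces of scalar and of vector functions are denoted alike. With $\lambda,\mu>0$, put
\[
\epsilon(w)=\tfrac12(\nabla w+\nabla w^T),\qquad \sigma(w)=\lambda(\dv w)I+2\mu\epsilon(w),\qquad \cL w=\dv\sigma(w),
\]
and
\[
N(w)=\cof(I+\nabla w)\,\nu,\qquad
\cV(w)=\int_{\Omega_s}\det(I+\nabla w)\,dx=\frac1d\langle \id+w,N(w)\rangle .
\]
The vector $N(w)$ contains only tangential derivatives of $w$. Thus $N$ and $\cV$ depend only on the trace $h=w|_{\Gamma_s}$, and we also write $N(h)$, $\cV(h)$.

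Suppose that $\id+h$ is an embedding of $\Gamma_s$ whose image encloses a compact subset of $\Omega$. Then $\cV(h)$ is the signed volume of that set, and we denote its complement in $\Omega$ by $\Omega_f(h)$. The controlled system is
\begin{equation}\label{e:fsi}
\begin{cases}
u_t+(u\cdot\nabla)u-\Delta u+\nabla p=0,\quad \dv u=0 & \text{in } Q_f\\
w_{tt}-\cL w=0 & \text{in } (0,T)\times\Omega_s\\
u=0 & \text{on } (0,T)\times\Gamma_f\\
u(t,x+w)=w_t & \text{on } \Sigma_s:=(0,T)\times\Gamma_s\\
\sigma(w)\nu=\big(2\epsilon(u)-pI\big)(t,x+w)\,N(w)+g & \text{on } \Sigma_s\\
(u,w,w_t)|_{t=0}=(u_0,w_0,w_1),
\end{cases}
\end{equation}
where $Q_f=\{(t,x):0<t<T,\ x\in\Omega_f(w(t)|_{\Gamma_s})\}$ and $g$ is the control.

By the divergence theorem $\cV(w(t))$ is constant. Hence only states with $\cV=|\Omega_s|$ can be brought to rest. We call $h\in C^5(\Gamma_s)$ a {\em position} if $\id+h$ is an embedding as above and $\cV(h)=|\Omega_s|$. A {\em motion} on an interval $I$ is a function $h\in C^5(I\times\Gamma_s)$ such that every $h(t)$ is a position. An integer $m\ge7$ is fixed throughout.

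\begin{definition}
A {\em strong solution} on $[0,T]$ is a triple $(u,p,w)$ which satisfies \eqref{e:fsi} and is such that
\begin{itemize}
\item $w\in\bigcap_{j=0}^m C^j([0,T];H^{m-j}(\Omega_s))$, and its trace on $\Gamma_s$ is a motion;
\item $u,\nabla u,\nabla^2u,u_t,p,\nabla p\in L^6(Q_f)$.
\end{itemize}
\end{definition}

\begin{definition}
A {\em smooth state} is a triple $(u_0,w_0,w_1)$ in which $w_0,w_1\in C^\infty(\overline\Omega_s)$, the trace of $w_0$ is a position, and $u_0$ is $C^\infty$ on the closure of the corresponding fluid region. Set $w_{j+2}=\cL w_j$ and $P(t)=\sum_{j<m}w_jt^j/j!$. The state is {\em admissible} if
\begin{itemize}
\item[(A1)] some $C^\infty$ motion joins $w_0|_{\Gamma_s}$ to $0$;
\item[(A2)] $\dv u_0=0$, $u_0=0$ on $\Gamma_f$, and $u_0(x+w_0(x))=w_1(x)$ on $\Gamma_s$;
\item[(A3)] $\cV(P(t))=|\Omega_s|+O(t^m)$ as $t\to0$.
\end{itemize}
\end{definition}

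Condition (A3) amounts to $m-1$ scalar compatibility conditions. It holds, for instance, if the $w_j$ with $1\le j<m$ vanish on $\Gamma_s$. We say that a solution is {\em at rest} at time $T$ if $u(T)=0$ and $w(T)=w_t(T)=0$.

\begin{theorem}\label{t:main}
Let $\Omega$ and $\Omega_s$ be as above.

\smallskip\noindent
{\bf i)} Let $d=2$. A smooth state is admissible if and only if there exist $T>0$, $g\in L^6(\Sigma_s)$ and a strong solution of \eqref{e:fsi} which is at rest at time $T$.

\smallskip\noindent
{\bf ii)} Let $d=2$ or $3$. For every $\varepsilon>0$ there exist $T,\delta>0$ with the following property. For every admissible state with
\[
\|u_0\|_{C^2}+\|w_0\|_{C^{2m}}+\|w_1\|_{C^{2m}}\le\delta
\]
there exist $g\in L^6(\Sigma_s)$ and a strong solution which is at rest at time $T$ and satisfies $\|u(t)\|_{C^1}+\|w(t)\|_{H^m}+\|w_t(t)\|_{H^{m-1}}\le\varepsilon$ on $[0,T]$.

\smallskip\noindent
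{\bf iii)} Let $d=3$. For every admissible state there exist $0<t_1<t_2<T$, $g\in L^{5/4}(\Sigma_s)$ and a solution which is at rest at time $T$. It has all the properties of a strong solution, except that on $(t_1,t_2)$ the exponent $6$ is replaced by $5/4$. On that interval the interface does not move and $u$ is a Leray-Hopf solution.

\smallskip\noindent
{\bf iv)} For given initial data and $g$, problem \eqref{e:fsi} has at most one strong solution.
\end{theorem}

\begin{remark}
All components of the force are used, on all of $\Gamma_s$, and we do not estimate $T$. The proof relies on the linearity of the elastic law. For large data the interface stays embedded, but $\id+w$ need not be injective inside the body; in ii) it is injective if $\varepsilon$ is small. No uniqueness is claimed in iii).
\end{remark}

\subsection{Outline of the paper}
Section~\ref{s:solid} establishes the exact controllability of the Lam\'e system under the volume constraint. Section~\ref{s:fluid} deals with the fluid under a prescribed motion of the interface. The two are combined in Section~\ref{s:proof} to prove Theorem~\ref{t:main}. Section~\ref{s:appl} returns to the infinite horizon problem and compares the system with its linearization.

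\section{Controllability of the solid at constant volume}\label{s:solid}

\subsection{Preliminaries: function spaces and the volume functional}
For a compact interval $I$ and $k\ge1$, let $\cW^k(I)$ be the Banach space of all
\[
z\in\textstyle\bigcap_{j=0}^kC^j(I;H^{k-j}(\Omega_s))\quad\text{with}\quad z_{tt}=\cL z .
\]
No boundary condition is imposed. Since $m\ge7$, we have $\cW^m(I)\subset C^5(I\times\overline\Omega_s)$. We write $z[t]=(z(t),z_t(t))$. If $z[t]=(z_0,z_1)$, then $\partial_t^jz(t)=z_j$, where $z_{j+2}:=\cL z_j$. Consequently, two elements of $\cW^m$ on adjacent intervals which have the same state at the common endpoint join to an element of $\cW^m$.

Let $\Lambda$ be the Dirichlet realization of $-\cL$ in $L^2(\Omega_s)$, and
\begin{align*}
X&=D(\Lambda^{m/2})\times D(\Lambda^{(m-1)/2})\\
&=\{(z_0,z_1)\in H^m\times H^{m-1}: z_j|_{\Gamma_s}=0\text{ for } j<m\}.
\end{align*}
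The {\em clamped} solutions, i.e.\ those with zero trace, define a unitary group $S(t)$ on $X$. We recall two standard facts.

\begin{lemma}\label{l:dirichlet}
Let $I=[0,T]$.

(a) Let $(z_0,z_1)\in H^m\times H^{m-1}$ and $h\in H^m(I;H^m(\Gamma_s))$ satisfy $\partial_t^jh(0)=z_j|_{\Gamma_s}$ for $j<m$. There is a unique $z\in\cW^m(I)$ with $z[0]=(z_0,z_1)$ and trace $h$, and it depends continuously on these data. If $\partial_t^jh(T)=0$ for $j<m$, then $z[T]\in X$.

(b) Let $F\in\bigcap_{j<m}C^j(I;H^{m-1-j}(\Omega_s))$ vanish near $t=0$ and $t=T$. The solution of $z_{tt}-\cL z=F$ with zero trace and $z[0]=0$ belongs to $\bigcap_{j\le m}C^j(I;H^{m-j})$, depends continuously on $F$, and has $z[T]\in X$.
\end{lemma}

\begin{proof}
In (a), the problem for $\partial_t^mz$ has data in $L^2\times H^{-1}\times L^2(I\times\Gamma_s)$. Its solution by transposition lies in $C(I;L^2)\cap C^1(I;H^{-1})$; see \cite[Chapter~IV]{Lions}, and \cite{LLT} for the scalar case. Integrate $m$ times in $t$, with initial values $z_j$. By the compatibility conditions, $\cL\partial_t^jz=\partial_t^{j+2}z$ with boundary value $\partial_t^jh\in C(I;H^m(\Gamma_s))$ for $j<m$. Elliptic regularity, applied for $j=m-1,\dots,0$, gives the claim. In (b), use the energy estimate for $\partial_t^{m-1}z$ and the same elliptic argument.
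\end{proof}

The trace of a finite energy solution need not be $H^1$ in time, but its averages over $\Gamma_s$ are. This is why the volume constraint costs no derivative.

\begin{lemma}\label{l:average}
For $z\in\cW^1(I)$ and $b\in C^2(I\times\Gamma_s)$,
\begin{equation}\label{e:average}
\|\langle b,z\rangle\|_{H^1(I)}\le C_I\|b\|_{C^2}\|z\|_{\cW^1(I)}.
\end{equation}
Moreover, $w\mapsto\cV(w(\cdot))$ is a $C^\infty$ map from $\cW^m(I)$ into $H^m(I)$. Its differential at $w$ is $z\mapsto\langle N(w),z\rangle$.
\end{lemma}

\begin{proof}
Use the coordinates $x=x'-r\nu(x')$, with $x'\in\Gamma_s$ and $0\le r<r_0$. The coefficient of $\partial_r^2$ in $\cL$ is $M=\mu I+(\lambda+\mu)\nu\otimes\nu$. Every other second order term contains a tangential derivative. By splitting $b$ into its normal and tangential parts, we may assume $Mb=c^2b$ with a constant $c>0$. Take a cutoff $\chi(r)$ supported in $[0,r_0)$ and equal to $1$ near $0$, and set
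\[
\zeta(t,r)=\chi(r)\int_{\Gamma_s}b(t,x')\cdot z(t,x'-r\nu(x'))\,dx'.
\]
Then $\zeta\in C(I;H^1(\R_+))\cap C^1(I;L^2(\R_+))$. Moving one tangential derivative onto $b$, we find that $F:=\zeta_{tt}-c^2\zeta_{rr}$ belongs to $L^2(I\times\R_+)$. All these norms are bounded by the right side of \eqref{e:average}.

The functions $\zeta_\pm=\zeta_t\pm c\zeta_r$ satisfy $(\partial_t\mp c\partial_r)\zeta_\pm=F$. Integrate along characteristics in the direction of increasing $r$, up to an endpoint of $I$. This bounds $\zeta_\pm(\cdot,r)$ in $L^2(I)$, and hence $\zeta(\cdot,r)$ in $H^1(I)$, uniformly for almost every $r$. Letting $r\to0$ gives \eqref{e:average}.

Now let $w\in\cW^m(I)$. By the Piola identity,
\[
\partial_t^{m-1}\cV(w)=\langle N(w),\partial_t^{m-1}w\rangle+\mathcal R,
\]
where $\mathcal R$ is a sum of integrals over $\Omega_s$ of products of entries of $\nabla\partial_t^jw$. In each product the indices $j$ are at most $m-2$ and add up to $m-1$. After one more time derivative, at most one factor has $j\ge m-2$. That factor is in $C(I;L^2)$ and the others are in $C(I;L^\infty)$. Thus $\mathcal R\in C^1(I)$. The first term is in $H^1(I)$ by \eqref{e:average}. So $\cV:\cW^m(I)\to H^m(I)$ is a polynomial map which is bounded on bounded sets, and therefore smooth.
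\end{proof}

\subsection{Shear waves in a twisted body}
Let $x_*$ be a point of $\Gamma_s$ farthest from the origin. The second fundamental form is definite there. Hence $x_*$ has a closed neighbourhood $\Gamma_*$ in $\Gamma_s$ which is the graph, over a ball of the tangent space, of a function with definite Hessian. Choose a skew matrix $J$ with $J\nu(x_*)\ne0$, and define
\[
\Theta_\alpha(x)=x_*+e^{\alpha\varphi(|x-x_*|)J}(x-x_*),\qquad h_\alpha=(\Theta_\alpha-\id)|_{\Gamma_s}.
\]
Here $\varphi$ is a smooth cutoff equal to $1$ near $0$. Its support is so small that $\Theta_\alpha=\id$ outside a compact subset of $\Omega$ which meets $\Gamma_s$ only in the interior of $\Gamma_*$. The map $\Theta_\alpha$ is a volume preserving diffeomorphism, so $h_\alpha$ is a position.

Let $\bar w$ be the solution of $\cL\bar w=0$ with trace $h_\alpha$. Put $b=N(h_\alpha)-\nu$ and
\begin{equation}\label{e:ell}
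\ell(z)=\langle\nu+b,z\rangle=\int_{\Omega_s}\cof(I+\nabla\bar w):\nabla z\,dx .
\end{equation}
The field $b$ is smooth and supported in the interior of $\Gamma_*$, and $b(x_*)=(e^{\alpha J}-I)\nu(x_*)$. For all sufficiently small $\alpha>0$,
\begin{equation}\label{e:alpha}
b(x_*)\text{ is not parallel to }\nu(x_*),\qquad \ell(x_1e_1)\neq0 .
\end{equation}
The second property holds because $\ell(x_1e_1)\to|\Omega_s|$ as $\alpha\to0$. We fix such an $\alpha$; the constants in this section may depend on it. We also fix a ball $B\supset\overline\Omega_s$.

\begin{lemma}\label{l:waves}
There is a smooth real vector field $Z_\omega(x)$ on $\R\times\R^d$, even in $\omega$, such that $\cL Z_\omega=-\omega^2Z_\omega$, $\ell(Z_\omega)=1$, and
\begin{equation}\label{e:Z}
\|Z_\omega\|_{H^j(B)}+\|\partial_\omega Z_\omega\|_{H^j(B)}\le C(1+|\omega|)^j,\qquad 0\le j\le m .
\end{equation}
\end{lemma}

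\begin{proof}
Let $\hat b(\xi)=\int_{\Gamma_s}e^{-i\xi\cdot x}b(x)\,d\Gamma$, and let $P_\theta=I-\theta\otimes\theta$ for $\theta\in\mathbb S^{d-1}$. For $k\in\R$ set
\[
H_k(x)=\int_{\mathbb S^{d-1}}e^{ik\theta\cdot x}P_\theta\hat b(k\theta)\,d\theta,\qquad
G(k)=\int_{\mathbb S^{d-1}}|P_\theta\hat b(k\theta)|^2\,d\theta .
\]
The field $H_k$ is real, even in $k$ and divergence free, and $\cL H_k=-\mu k^2H_k$. In particular $\langle\nu,H_k\rangle=0$, so that
\[
\ell(H_k)=\langle b,H_k\rangle=G(k).
\]
The shape of the body outside $\Gamma_*$ has dropped out of this formula.

{\em High frequencies.} The curvature of $\Gamma_*$ does not vanish, so $|\hat b(\xi)|+|\nabla\hat b(\xi)|\le C|\xi|^{-(d-1)/2}$; see \cite[Chapter~VIII]{Stein}. We also have the classical bound
\[
\Big\|\int_{\mathbb S^{d-1}}e^{ik\theta\cdot x}a(\theta)\,d\theta\Big\|_{L^2(B)}\le Ck^{-(d-1)/2}\|a\|_{L^2(\mathbb S^{d-1})},\qquad k\ge1.
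\]
To verify it, majorize the indicator of $B$ by some $\phi\in C_c^\infty$ and apply Schur's test to the kernel $\hat\phi(k(\theta-\theta'))$. Hence, for $k\ge1$,
\begin{equation}\label{e:upper}
\|H_k\|_{H^j(B)}+\|\partial_kH_k\|_{H^j(B)}\le Ck^{j+1-d},\qquad |G'(k)|\le Ck^{1-d}.
\end{equation}
For $\theta$ near $\nu(x_*)$, the phase $\theta\cdot x$ has exactly one critical point $x_\theta$ on $\Gamma_*$. It is nondegenerate and close to $x_*$, and $|P_\theta b(x_\theta)|\ge c>0$ by \eqref{e:alpha}. The stationary phase formula gives $|P_\theta\hat b(k\theta)|\ge ck^{-(d-1)/2}$ for large $k$, uniformly in these $\theta$. Therefore
\begin{equation}\label{e:lower}
G(k)\ge ck^{1-d}\qquad\text{for large }k.
\end{equation}

{\em Intermediate frequencies.} Suppose that $G(k)=0$ for some $k>0$. The distributions
\[
F_{ij}=\partial_i(b_j\,d\Gamma)-\partial_j(b_i\,d\Gamma)\in H^{-2}(\R^d)
\]
are supported in $\Gamma_*$, and their Fourier transforms vanish on $|\xi|=k$. The outgoing solution of $(\Delta+k^2)\psi=F_{ij}$ thus has zero far field pattern. By Rellich's lemma \cite{CK} it vanishes outside a ball. By analyticity it vanishes on the connected set $\R^d\setminus\Gamma_*$. Elliptic regularity gives $\psi\in L^2_{\rm loc}$, so $\psi=0$ and $F_{ij}=0$. But then $G(k')=0$ for all $k'>0$, against \eqref{e:lower}. Hence $G(k)>0$ for all $k\ne0$.

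{\em Low frequencies.} Let $c_P^2=\lambda+2\mu$ and $Z^0_\omega=(c_P/\omega)\sin(\omega x_1/c_P)\,e_1$. This field is smooth and even in $\omega$, and $\cL Z^0_\omega=-\omega^2Z^0_\omega$. By \eqref{e:alpha}, $\ell(Z^0_\omega)\ne0$ on an interval around $0$. Let $\chi$ be an even cutoff supported in that interval and equal to $1$ near $0$. Then
\[
Z_\omega=\chi(\omega)\frac{Z^0_\omega}{\ell(Z^0_\omega)}+(1-\chi(\omega))\frac{H_k}{G(k)},\qquad k=\frac{\omega}{\sqrt\mu},
\]
has the required properties, by \eqref{e:upper} and \eqref{e:lower}.
\end{proof}

For a real function $f(t)$, let $\|f\|_*=\|f\|_{H^m(\R)}+\|tf\|_{H^m(\R)}$ and
\[
Rf(t,x)=\frac1{2\pi}\int_\R e^{i\omega t}\hat f(\omega)Z_\omega(x)\,d\omega .
\]
Then $Rf$ solves the Lam\'e system in $\R\times B$. By \eqref{e:Z} and Plancherel's theorem, $Rf$ and $tRf$ are bounded in $H^m(\R\times B)$ by $C\|f\|_*$. Multiply $Rf$ by a cutoff which equals $1$ near $[t,t+1]\times\overline\Omega_s$ and is supported in $(t-1,t+2)\times B$. The product solves the Lam\'e system in $\R^d$ with a source in $L^2(\R;H^{m-1})$, to which the energy estimate applies. We obtain
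\begin{equation}\label{e:R}
\ell(Rf(t))=f(t),\qquad \|Rf\|_{\cW^m([t,t+1])}\le\frac{C\|f\|_*}{1+|t|}\qquad(t\in\R).
\end{equation}

\subsection{Exact controllability under the volume constraint}
We begin with the linearized constraint.

\begin{lemma}\label{l:linear}
There exist $T_0>0$ and a bounded linear map $X\ni y\mapsto z\in\cW^m([0,T_0])$ such that $z[0]=0$, $z[T_0]=y$ and $\ell(z(t))=0$ for all $t$.
\end{lemma}

\begin{proof}
We work on $[-M,M]$, with $M$ large and constants independent of $M$. Let $z^+$ be the clamped solution with $z^+[M]=y$. Extend $z^+[0]$, by a fixed linear operator, to data in $H^m(\R^d)\times H^{m-1}(\R^d)$ supported in $B$. Let $z^-$ be the solution in $\R^d$ with these data at $t=0$. Let $z^0$ equal $z^-|_{\Omega_s}$ for $t\le0$ and $z^+$ for $t\ge0$. It belongs to $\cW^m(I)$ for every compact $I$.

The fundamental solution of the Lam\'e system is homogeneous of degree $1-d$ and smooth in the cone $|x|<\sqrt\mu\,|t|$. Hence, for large $|t|$ and every space-time multi-index $\gamma$,
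\begin{equation}\label{e:decay}
|\partial^\gamma z^-(t,x)|\le C_\gamma|t|^{-1-|\gamma|}\|y\|_X,\qquad x\in\Omega_s .
\end{equation}
The function $f=\ell(z^0)$ vanishes for $t\ge0$, and it is locally in $H^m$ by \eqref{e:average}. By \eqref{e:ell} and \eqref{e:decay}, $f$ and its derivatives are $O(t^{-2})\|y\|_X$ as $t\to-\infty$. Thus $\|f\|_*\le C\|y\|_X$.

Set $z^1=z^0-Rf$, so that $\ell(z^1)\equiv0$. Let $e=z^1$ for $t<0$ and $e=z^1-z^+$ for $t>0$. Then $\ell(e)\equiv0$. By \eqref{e:R} and \eqref{e:decay}, the $\cW^m$ norms of $e$ on $[-M,-M+1]$ and on $[M-1,M]$ are at most $C\|y\|_X/M$. Take $\chi\in C_c^\infty(-M,M)$ equal to $1$ near $[-M+1,M-1]$, with derivatives bounded independently of $M$. Define
\[
z=z^1-(1-\chi)e+z^2,\qquad z^2_{tt}-\cL z^2=-2\chi'e_t-\chi''e,
\]
where $z^2$ has zero trace and $z^2[-M]=0$. Then $z\in\cW^m([-M,M])$, $z[-M]=0$, $\ell(z)\equiv0$ and $z[M]=y+z^2[M]$.

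Apply Lemma~\ref{l:dirichlet}(b) on the two unit intervals, and use that $S(t)$ is unitary in between. This gives $\|z^2[M]\|_X\le C\|y\|_X/M$. For large $M$ the linear map $y\mapsto z[M]$ is therefore invertible on $X$. Composing with its inverse proves the lemma, with $T_0=2M$.
\end{proof}

\begin{proposition}\label{p:solid}
Given $K,\delta>0$, there exist $T_1>0$ and a continuous map $(y,y')\mapsto w\in\cW^m([0,T_1])$, defined for $\|y\|_X,\|y'\|_X\le K$, such that
\begin{gather*}
w[0]=(\bar w,0)+y,\qquad w[T_1]=(\bar w,0)+y',\qquad \cV(w(t))\equiv|\Omega_s|,\\
\|w-h_\alpha\|_{C^5([0,T_1]\times\Gamma_s)}\le\delta,\qquad \|w-\bar w\|_{\cW^m([0,T_1])}\le C_0K+\delta .
\end{gather*}
The constant $C_0$ does not depend on $\alpha$, $K$, $\delta$.
\end{proposition}

\begin{proof}
On the Banach space $\{z\in\cW^m([0,T_0]):z[0]=0,\ z[T_0]\in X\}$ consider
\[
\mathcal F(z)=\big(z[T_0],\ \cV(\bar w+z)-|\Omega_s|\big).
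\]
Continue $z$ by $0$ for $t<0$ and by a clamped solution for $t>T_0$. The second component of $\mathcal F$ then vanishes outside $[0,T_0]$. By Lemma~\ref{l:average}, $\mathcal F$ is a smooth map into $X\times H^m_0(0,T_0)$, with $\mathcal F(0)=0$ and $\mathcal F'(0)z=(z[T_0],\ell(z))$.

The operator $\mathcal F'(0)$ has a bounded right inverse $\mathcal K$. Indeed, fix a smooth $\psi$ with $\ell(\psi)=1$. Given $(y,f)$, let $z'$ be the solution with $z'[0]=0$ and trace $f(t)\psi$, from Lemma~\ref{l:dirichlet}(a). Then add the solution which Lemma~\ref{l:linear} associates with $y-z'[T_0]\in X$.

The inverse function theorem, applied to $\mathcal F\circ\mathcal K$, yields a continuous map $\zeta\mapsto z^\zeta$ near $0\in X$ such that
\[
\mathcal F(z^\zeta)=(\zeta,0),\qquad \|z^\zeta\|_{\cW^m}\le C\|\zeta\|_X.
\]
Adding a clamped solution to $\bar w+z^\zeta$ changes neither its trace nor its volume. So in time $T_0$ we can pass from $(\bar w,0)+y$ to $(\bar w,0)+S(T_0)y+\zeta$, however large $y\in X$ is. We do this $n$ times, with
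\[
\zeta_i=\tfrac1n\big(S((i-n)T_0)y'-S(iT_0)y\big),\qquad i=1,\dots,n .
\]
After $i$ steps the state is
\[
(\bar w,0)+(1-\tfrac in)S(iT_0)y+\tfrac inS((i-n)T_0)y'.
\]
Since $\|\zeta_i\|_X\le2K/n$, all the assertions hold with $T_1=nT_0$ and $n$ large.
\end{proof}

\section{The fluid under a prescribed motion of the interface}\label{s:fluid}
In this section a motion $h$ is given. The {\em flow} driven by $h$ is the solution of the Navier-Stokes equations in $\Omega_f(h(t))$ with $u=0$ on $\Gamma_f$ and $u(t,x+h)=h_t$ on $\Gamma_s$. It is {\em strong} if it has the $L^6$ regularity required of a strong solution. A strong flow is determined by $h$ and its initial value, by the usual energy estimate.

We fix a smooth nondecreasing function $\vartheta$ on $[0,1]$ which equals $0$ near $0$ and $1$ near $1$. Small volume defects will be removed by a dilation:
\[
\Pi(h)=\big(|\Omega_s|/\cV(h)\big)^{1/d}(\id+h)-\id,\qquad\text{so that}\qquad \cV(\Pi(h))=|\Omega_s| .
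\]
The linear part of $\cV(h)-|\Omega_s|$ is $\langle h,\nu\rangle$. Hence, for small $h(t,x)$,
\begin{equation}\label{e:Pi}
\langle h(t),\nu\rangle\equiv0\quad\Longrightarrow\quad\|\Pi(h)-h\|_{C^k(I\times\Gamma_s)}\le C_k\|h\|^2_{C^{k+1}(I\times\Gamma_s)} .
\end{equation}

\subsection{Preliminaries: reduction to a fixed domain}
Fix a position $h_*$ and let $\cO=\Omega_f(h_*)$. We identify $\Gamma_s$ with the inner boundary of $\cO$ through $\id+h_*$. Let $\mathcal E$ be a linear extension operator, bounded from $C^k(\Gamma_s)$ to $C^k(\overline\cO)$ for $k\le5$, whose values vanish near $\Gamma_f$. If $\eta=h-h_*$ is small in $C^1(\Gamma_s)$, then $\Psi=\id+\mathcal E\eta$ maps $\cO$ diffeomorphically onto $\Omega_f(h)$. The Piola transform $v=(\cof\nabla\Psi)^T\,u\circ\Psi$ and the pressure $q=p\circ\Psi$ satisfy
\begin{equation}\label{e:fixed}
\begin{cases}
v_t-\Delta v+\nabla q=\cP_\eta(v,q)+\cQ_\eta(v,v),\quad\dv v=0&\text{in }\cO\\
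v=\beta:=(\cof\nabla\Psi)^T\eta_t\ \text{ on }\Gamma_s,\qquad v=0\ \text{ on }\Gamma_f .
\end{cases}
\end{equation}
The flux of $\beta$ is $\frac d{dt}\cV(h)=0$. By the chain rule the right side has the following structure, as long as $\|\eta(t)\|_{C^3}$ is small.
\begin{itemize}
\item $\cP_\eta$ is linear. It contains $\nabla^2v$ and $\nabla q$ with coefficients $O(\|\eta(t)\|_{C^1})$, and $v$, $\nabla v$ with coefficients $O(\|\eta(t)\|_{C^3}+\|\eta_t(t)\|_{C^1})$.
\item $\cQ_\eta(v,v')$ is a combination of $v\otimes v'$ and $v\otimes\nabla v'$ with bounded coefficients.
\item All coefficients are smooth functions of $\nabla^j\mathcal E\eta$, $j\le3$, and $\nabla^j\mathcal E\eta_t$, $j\le1$.
\end{itemize}

Let $\cD=W^{5/3,6}(\cO)\subset C^1(\overline\cO)$, and let $\cD_0$ be its subspace of divergence free fields with zero trace. For $|I|\le1$ put
\[
\|(v,q)\|_{\E(I)}=\|v_t\|_{L^6(I\times\cO)}+\|v\|_{L^6(I;W^{2,6})}+\|\nabla q\|_{L^6(I\times\cO)}+\sup_I\|v\|_{\cD}.
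\]
Consider the Stokes system with source $F$, boundary value $\beta$ of zero flux, and a {\em compatible} initial value $v_0$, i.e.\ a divergence free one with the prescribed trace. We use its maximal regularity \cite{Sol,GS} in the form
\begin{equation}\label{e:maxreg}
\|(v,q)\|_{\E(I)}\le C\big(\|v_0\|_\cD+\|F\|_{L^6(I\times\cO)}+\|\beta\|_{L^\infty(I;C^2)}+\|\beta_t\|_{L^6(I;C^2)}\big).
\end{equation}
The constant does not depend on $I$: subtract the stationary Stokes lift of $\beta$, and extend the resulting source by zero to a half line. For $|I|>1$, each norm over $I$ is understood as a supremum over subintervals of length $1$. Since the Stokes semigroup decays exponentially, \eqref{e:maxreg} still holds with $C$ independent of $I$. When $\beta=0$ it also holds with a weight $e^{c_*t}$, for some $c_*>0$.

Finally, if $I=[0,\tau]$ with $\tau\le1$ and $v(0)=0$, then
\begin{equation}\label{e:short}
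\|v\|_{L^6(I;W^{1,6})}+\|v\|_{L^\infty(I\times\cO)}\le C\tau^{1/2}\|(v,q)\|_{\E(I)} .
\end{equation}
For the first term, interpolate with $\|v\|_{L^6(I\times\cO)}\le\tau\|v_t\|_{L^6(I\times\cO)}$. For the second, combine $\|v(t)\|_{L^6}\le\tau^{5/6}\|v_t\|_{L^6(I\times\cO)}$ and $\|v\|_{L^\infty}\le C\|v\|_{L^6}^{2/3}\|v\|_\cD^{1/3}$.

\begin{lemma}\label{l:small}
For each position $h_*$ there exist $\delta_*,c_*>0$ and $C_*\ge1$ with the following property. Let $h$ be a motion on $I=[0,L]$, with $L$ arbitrary, and let $v_0$ be compatible. If $\|h-h_*\|_{C^4(I\times\Gamma_s)}\le\delta_*$ and $\|v_0\|_\cD\le\delta_*$, then there is a strong flow on $I$, and
\[
\|(v,q)\|_{\E(I)}\le C_*\big(\|v_0\|_\cD+\|h-h_*\|_{C^4}\big).
\]
It depends continuously on $(v_0,h)\in\cD\times C^4$. If $h$ is independent of $t$, then $\|v(t)\|_\cD\le C_*e^{-c_*t}\|v_0\|_\cD$.
\end{lemma}

\begin{proof}
The norms of $\beta$ in \eqref{e:maxreg} and the norm of $\cP_\eta:\E\to L^6$ are $O(\|\eta\|_{C^4})$. The bilinear map $\cQ_\eta:\E\times\E\to L^6$ is bounded. All three are Lipschitz functions of $\eta\in C^4$. The contraction principle applies to \eqref{e:fixed}, by \eqref{e:maxreg}. If $h$ is independent of $t$, then $\beta=0$ and it also applies in the weighted norm.
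\end{proof}

\subsection{Stopping and transporting the interface}

\begin{lemma}\label{l:stop}
Let $\tilde h$ be a smooth motion defined for small $t\ge0$, and let $u_0$ be smooth and compatible with it. For all small $\tau>0$ the motion
\[
h(t)=\tilde h\Big(\int_0^t\big(1-\vartheta(t'/\tau)\big)\,dt'\Big),\qquad 0\le t\le\tau,
\]
drives a strong flow on $[0,\tau]$ with initial value $u_0$.
\end{lemma}

Note that $h=\tilde h$ near $t=0$, while $h$ is constant near $t=\tau$.

\begin{proof}
Take $h_*=\tilde h(0)$. Then $\|\eta(t)\|_{C^3}\le C\tau$, $\|\eta_t(t)\|_{C^1}+\|\beta(t)\|_{C^2}\le C$ and $\|\beta_t(t)\|_{C^2}\le C/\tau$. Write $v=u_0+v'$. In the problem for $v'$, the data contribute at most $C_1\tau^{-5/6}$ to the right side of \eqref{e:maxreg}. By \eqref{e:short}, the perturbation terms which are linear in $(v',q)$ have operator norm $O(\tau^{1/2})$, and $\cQ_\eta(v',v')$ has bilinear norm $O(\tau)$. On the ball of radius $2C_1\tau^{-5/6}$ in $\E$, the fixed point map thus has Lipschitz constant $O(\tau^{1/6})$. For small $\tau$ it is a contraction of that ball.
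\end{proof}

\begin{lemma}\label{l:transport}
Let $h^0$ be a position which is joined to $0$ by a smooth motion, and let $\delta>0$. Let $u_0\in\cD_0$ be a sufficiently small field on $\Omega_f(h^0)$. Then there is a smooth motion from $h^0$ to $0$, constant near both endpoints, which drives a strong flow from $u_0$ to a final value of norm at most $\delta$ in $\cD_0$.
\end{lemma}

\begin{proof}
Let $\gamma(r)$, $0\le r\le1$, be the given smooth path of positions. For $r\in[0,1]$, let $\delta_*,C_*$ be the constants of Lemma~\ref{l:small} for $h_*=\gamma(r)$. There is an interval $U_r$, a neighbourhood of $r$, such that for $r',r''\in U_r$ the motion
\[
t\mapsto\gamma\big(r'+(r''-r')\vartheta(t)\big),\qquad 0\le t\le 1,
\]
lies within $\delta_*/(2C_*)$ of $\gamma(r)$ in $C^4$. A flow which starts with norm at most $\delta_*/(2C_*)$ ends this motion with norm at most $\delta_*$. If the interface is then held at $\gamma(r'')$, the flow becomes as small as we please. Divide $[0,1]$ into finitely many intervals, each contained in some $U_r$, and alternate moving and waiting.
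\end{proof}

\subsection{Closed loops which stop the fluid}
In this subsection $h_*=0$ and $\cO=\Omega_f$. We use the following theorem of Chaves-Silva and Lebeau \cite{CSL}. Let $B_0\Subset\Omega$ be a ball and $0<\tau\le1$. Every divergence free $D_0\in L^2(\Omega)$ which is tangent to $\partial\Omega$ can be steered to $0$ in time $\tau$, along the no-slip Stokes system in $\Omega$, by a force supported in $B_0$ whose $L^2$ norm is at most $e^{C/\tau}\|D_0\|_{L^2}$. The force of minimal norm is linear in $D_0$. We take $B_0\Subset\Omega_s$.

\begin{lemma}\label{l:loop}
Let $k\ge4$ and $0<\tau\le1$. There is a linear map $\cD_0\ni a\mapsto h\in C^k([0,\tau]\times\Gamma_s)$ such that $h$ vanishes near $t=0$ and $t=\tau$,
\[
\langle h(t),\nu\rangle\equiv0,\qquad\|h\|_{C^k}\le e^{C_k/\tau}\|a\|_{L^2},
\]
and the solution of the Stokes system in $\Omega_f$ with $v(0)=a$, $v|_{\Gamma_s}=h_t$, $v|_{\Gamma_f}=0$ satisfies $v(\tau)=0$.
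\end{lemma}

\begin{proof}
To close the loop we control a time primitive of $v$. To make it smooth we average in time.

Let $n=k+2$. Divergence free fields in $H^n(\Omega_f)\cap H^1_0(\Omega_f)$ admit a bounded linear extension $E$ to divergence free fields in $H^n(\Omega)$. Indeed, the divergence of a Sobolev extension lies in $H_0^{n-1}(\Omega_s)$ and has mean zero, so Bogovskii's operator removes it \cite[Section~III.3]{Galdi}.

Put $\tau'=\tau/6$. Let $\varrho(t)=\varrho_1(t/\tau')/\tau'$, where $\varrho_1\in C_c^\infty(0,1)$ is nonnegative with integral $1$. Let $A$ be the (positive) Stokes operator of $\Omega_f$, and set
\[
\phi(r)=\int\varrho(t)e^{rt}\,dt,\qquad a'=-A^{-1}\phi(A)^{-1}a .
\]
Since $\phi\ge1$ on $[0,\infty)$, we have $\|a'\|_{L^2}\le C\|a\|_{L^2}$. Define a field $D$ on $[\tau',\infty)\times\Omega$ as follows. On $[\tau',3\tau']$ let $D(t)=Ee^{-tA}a'$. On $[3\tau',4\tau']$ let $D$ be the controlled Stokes trajectory in $\Omega$ from $D(3\tau')$ to $0$. Afterwards let $D=0$.

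Then $D$ is continuous with values in $L^2(\Omega)$, and its norm in $L^2(\tau',\infty;H^1_0(\Omega))$ is at most $e^{C/\tau}\|a\|_{L^2}$. It solves the homogeneous Stokes system in $\Omega_f$. In $\Omega\setminus\overline B_0$ it solves the Stokes system with source
\[
F=\mathbf 1_{\{t<3\tau'\}}(\partial_t-\Delta)Ee^{-tA}a',\qquad \sup_t\|F(t)\|_{H^{n-2}(\Omega)}\le C\tau^{-C}\|a\|_{L^2}.
\]

For $t\ge2\tau'$ let $U=\varrho*D$, the convolution being in time. Each $\partial_t^jU(t)$ is bounded in $H^1_0(\Omega)$ by $e^{C_j/\tau}\|a\|_{L^2}$. It solves the stationary Stokes system in $\Omega\setminus\overline B_0$ with source $\varrho^{(j)}*F-\partial_t^{j+1}U$. Local regularity for that system \cite[Chapter~IV]{Galdi} can be applied repeatedly, to all $j$ at once. It gives bounds of the same form in $H^n(\Omega_f)\subset C^k(\overline\Omega_f)$.

For $2\tau'\le t\le3\tau'$ we have $U=-A^{-1}e^{-tA}a$ in $\Omega_f$. On this interval, therefore, $U|_{\Gamma_s}=0$ and $U_t=e^{-tA}a$. For $t\ge5\tau'$ we have $U=0$. Let $h=0$ for $t\le2\tau'$ and $h=U|_{\Gamma_s}$ for $t\ge2\tau'$. Its flux vanishes because $\dv U=0$ in $\Omega_s$. The corresponding Stokes solution is $e^{-tA}a$ for $t\le3\tau'$ and $U_t|_{\Omega_f}$ for $t\ge2\tau'$, so it vanishes at $t=\tau$.
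\end{proof}

\begin{proposition}\label{p:loop}
Let $k=2m+1$. There exist $\delta_1>0$ and a continuous map $a\mapsto h^a$, from $\{a\in\cD_0:\|a\|_\cD\le\delta_1\}$ into $C^k([0,1]\times\Gamma_s)$, with the following properties. Each $h^a$ is a motion whose derivatives of order $0,\dots,k$ vanish at $t=0$ and $t=1$. It drives a strong flow with $u(0)=a$ and $u(1)=0$, and
\[
\|h^a\|_{C^k}+\|(v,q)\|_{\E([0,1])}\le C\|a\|_\cD .
\]
\end{proposition}

\begin{proof}
Consider first a single interval $[0,\tau]$. Let $h'$ and $v'$ be given by Lemma~\ref{l:loop}, with $k+1$ in place of $k$. Put $h=\Pi(h')$ and $\kappa=\|a\|_\cD+\|h'\|_{C^{k+1}}$. If $\kappa$ is small, then $h$ is a motion which vanishes near both endpoints. Lemma~\ref{l:small} gives a flow with $\|(v,q)\|_\E\le C\kappa$.

The difference $v-v'$ solves a Stokes system with zero initial value. Its source is $O(\kappa^2)$, and so is its boundary value $\beta-h'_t$, by \eqref{e:Pi}. Since $v'(\tau)=0$, \eqref{e:maxreg} gives $v(\tau)\in\cD_0$ and $\|v(\tau)\|_\cD\le C\kappa^2$. These constants do not depend on $\tau$, while $\kappa\le e^{C/\tau}\|a\|_\cD$.

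Now split $[0,1)$ into consecutive intervals $I_j$ of length $1/(j(j+1))$, $j\ge1$, and repeat this step on each. Let $a_j$ be the velocity at the beginning of $I_j$, with $a_1=a$. There is $C_2>0$ such that, with $x_j=e^{C_2j^2}\|a_j\|_\cD$, the $j$-th step is possible whenever $x_j\le1$ and gives
\[
\|h\|_{C^k(I_j\times\Gamma_s)}+\|(v,q)\|_{\E(I_j)}\le x_j,\qquad \|a_{j+1}\|_\cD\le e^{C_2j^2}\|a_j\|_\cD^2 .
\]
Thus $x_{j+1}\le e^{3C_2j}x_j^2$. If $x_1\le e^{-7C_2}$, induction shows that $x_j\le x_1e^{-4C_2(j-1)}$ for all $j$. The pieces therefore join to a motion and a flow on $[0,1]$ with the stated bound, and both vanish at $t=1$ as claimed. Each piece depends continuously on $a$, and the bounds $x_j$ tend to $0$ uniformly. Hence $a\mapsto h^a$ is continuous.
\end{proof}

\section{Proof of Theorem~\ref{t:main} (Main result)}\label{s:proof}
Suppose that $w\in\cW^m([0,T])$ has a motion as its trace, and that this motion drives a strong flow. Normalize the pressure to have mean zero, and define $g$ by the stress condition in \eqref{e:fsi}. By the trace theorem $g\in L^6(\Sigma_s)$, and $(u,p,w)$ is a strong solution. So it is enough to construct $w$ and the flow.

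\subsection{Simultaneous control of the two media}
Here $\delta_*,c_*,C_*$ are the constants of Lemma~\ref{l:small} for $h_*=0$. We take $\delta_*$ so small that every $h$ with $\|h\|_{C^5(\Gamma_s)}\le\delta_*$ and $\cV(h)=|\Omega_s|$ is a position.

\begin{proposition}\label{p:core}
Let $K>0$ and $0<\delta\le\delta_*/(2C_*)$. There is $T>0$ with the following property. If $y\in X$ and $a_0\in\cD_0$ satisfy $\|y\|_X\le K$ and $\|a_0\|_\cD\le\delta$, then some strong solution with $u(0)=a_0$ and $w[0]=y$ is at rest at time $T$. Moreover
\[
\|w\|_{\cW^m([0,T])}+\sup_t\|u(t)\|_{C^1}\le C(K+\delta),
\]
with $C$ independent of $K$ and $\delta$.
\end{proposition}

\begin{proof}
Let $w^{\rm in}\in\cW^m([0,1])$ have zero initial state and trace $h_{\alpha\vartheta(t)}$, and let $w^{\rm out}(t)=w^{\rm in}(1-t)$. Then
\[
w^{\rm in}[1]=(\bar w,0)+y^{\rm in},\qquad w^{\rm out}[0]=(\bar w,0)+y^{\rm out},\qquad y^{\rm in},y^{\rm out}\in X .
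\]
Choose $\alpha>0$ so small that \eqref{e:alpha} holds, and that $\|w^{\rm in}\|_{\cW^m}$, $\|w^{\rm in}\|_{C^5([0,1]\times\Gamma_s)}$, $\|\bar w\|_{H^m}$ and $\|y^{\rm in}\|_X=\|y^{\rm out}\|_X$ are at most $\delta/2$.

For $\xi$ in the ball $\mathbb B=\{\|\xi\|_X\le\delta\}$ we build $w$ in four consecutive stages.
\begin{enumerate}
\item {\em Twist.} For a unit time, let $w$ be $w^{\rm in}$ plus the clamped solution starting from $y$. The final state is $(\bar w,0)+y^{\rm in}+S(1)y$.
\item {\em Steer.} Use Proposition~\ref{p:solid}, with $K+2\delta$ and $\delta/2$ as parameters, to reach $(\bar w,0)+y^{\rm out}+S(-1)\xi$. The duration depends neither on $\xi$ nor on $y$.
\item {\em Untwist.} For a unit time, let $w$ be $w^{\rm out}$ plus the clamped solution starting from $S(-1)\xi$. The final state is $\xi$.
\item {\em Wait.} Keep the body clamped for a time $L$. The final state is $S(L)\xi$.
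\end{enumerate}
During stages (1)--(3) the trace of $w$ is a motion of $C^5$ norm at most $\delta$, and it depends continuously on $\xi$. By Lemma~\ref{l:small} it drives a strong flow from $a_0$, of norm at most $2C_*\delta\le\delta_*$. The same lemma then applies to stage (4). The final velocity $a(\xi)\in\cD_0$ is continuous in $\xi$, and
\begin{equation}\label{e:wait}
\|a(\xi)\|_\cD\le 2C_*^2\,\delta\,e^{-c_*L}\qquad(\xi\in\mathbb B).
\end{equation}

For $a\in\cD_0$ with $\|a\|_\cD\le\delta_1$, let $z^a\in\cW^m([0,1])$ have the trace $h^a$ of Proposition~\ref{p:loop} and zero {\em final} state. It exists by Lemma~\ref{l:dirichlet}(a), with time reversed. The map $\Xi(a):=z^a[0]\in X$ is continuous, and $\|\Xi(a)\|_X\le C\|a\|_\cD$. Its range is relatively compact, because $C^{2m+1}([0,1]\times\Gamma_s)$ embeds compactly in $H^m(0,1;H^m(\Gamma_s))$.

Since $S(-L)$ is unitary, \eqref{e:wait} shows that for large $L$, independent of $y$ and $a_0$, the map
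\[
\xi\longmapsto S(-L)\,\Xi(a(\xi))
\]
is well defined, continuous and compact from $\mathbb B$ into $\mathbb B$. By Schauder's theorem it has a fixed point $\xi$. For this $\xi$, the state of the body after stage (4) is exactly $z^{a(\xi)}[0]$. We continue $w$ by $z^{a(\xi)}$ for one more unit of time. The body is then at rest in its reference position, and the fluid is at rest by Proposition~\ref{p:loop}. The asserted bound holds in each of the five stages.
\end{proof}

\subsection{Proof of i), ii) and iii)}
{\em Small data.} On $[0,1]$ put $h=\Pi\big((1-\vartheta)P|_{\Gamma_s}\big)$. This is a smooth motion which vanishes near $t=1$. Its norms in $C^5$ and in $H^m(0,1;H^m(\Gamma_s))$ tend to $0$ with $\|w_0\|_{C^{2m}}+\|w_1\|_{C^{2m}}$. By (A3), $\partial_t^jh(0)=w_j|_{\Gamma_s}$ for $j<m$. Lemma~\ref{l:dirichlet}(a) and Lemma~\ref{l:small}, together with (A2), give a strong solution on $[0,1]$. It has $w[1]\in X$ and $u(1)\in\cD_0$, and all its norms tend to $0$ with the data. Proposition~\ref{p:core}, with $K$ and $\delta$ small in terms of $\varepsilon$, now proves ii).

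\smallskip
{\em Large data.} Let the state be admissible. For small $t\ge0$, $\tilde h=\Pi(P|_{\Gamma_s})$ is a smooth motion. By (A3), $\partial_t^j\tilde h(0)=w_j|_{\Gamma_s}$ for $j<m$. By (A2) and Lemma~\ref{l:stop}, we can stop the interface at some time $t_1>0$, in a smooth position $h^0$, while the flow stays strong.

Next we hold the interface at $h^0$. The flow solves the unforced no-slip Navier-Stokes equations in a fixed smooth bounded domain, with initial value in $\cD_0$. We recall the classical results \cite{Temam,Heywood}. If $d=2$, the solution is global and strong, and it is smooth for $t>t_1$. If $d=3$, there is a global Leray-Hopf solution which is smooth after a finite time. It has $(u\cdot\nabla)u\in L^{5/4}$, so that $u_t,\nabla^2u,\nabla p\in L^{5/4}$ on bounded time intervals \cite{GS}. In both cases $u(t)\to0$ in every Sobolev norm as $t\to\infty$.

By (A1), $h^0$ is joined to $0$ by a smooth motion. From a sufficiently late time $t_2$ we may therefore apply Lemma~\ref{l:transport}. At some time $t_3$ the interface is at rest in position $0$, and $\|u(t_3)\|_\cD\le\delta_*/(2C_*)$. The motion built on $[0,t_3]$ is smooth and equals $\tilde h$ near $t=0$. Lemma~\ref{l:dirichlet}(a) gives $w\in\cW^m([0,t_3])$ with this trace, $w[0]=(w_0,w_1)$ and $w[t_3]\in X$. We conclude by Proposition~\ref{p:core}. When $d=3$, the trace theorem gives $g\in L^{5/4}((t_1,t_2)\times\Gamma_s)$. This proves iii) and the sufficiency in i).

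\smallskip
{\em Necessity.} Let a strong solution start from a smooth state and come to rest. Then (A2) holds because $u$ and $\nabla u$ are continuous on $\overline Q_f$. Next, $w(t)-P(t)=o(t^{m-1})$ in $H^1$, and both terms are bounded in $C^1$. So the polynomial $\cV(P(t))-|\Omega_s|$ is $o(t^{m-1})$, which is (A3). Finally, approximate the trace of $w$ in $C^1$ by a smooth function with the same values at $t=0$ and $t=T$, and apply $\Pi$. The result is a smooth motion as required in (A1). \qed

\subsection{Proof of iv)}
Let $(u^i,p^i,w^i)$, $i=1,2$, be strong solutions with the same data and control. It suffices to show that if they agree up to some time, taken to be $0$, then they agree on a short interval $I=[0,\tau]$. Let $h_*$ be their common position at time $0$, $\cO=\Omega_f(h_*)$, and $\eta^i=w^i|_{\Gamma_s}-h_*$.

\smallskip
{\em Step 1: $\nabla u^i_t$ is integrable in time with values in $L^6$.} Let $(v,q)$ be the solution of \eqref{e:fixed} which corresponds to $u^i$. Let $(v',q')$ be $t$ times a forward difference quotient of $(v,q)$ in time. It solves a Stokes system with zero initial value. By \eqref{e:short}, the terms of the source which contain $(v',q')$ are bounded in $L^6$ by $C\tau^{1/2}\|(v',q')\|_\E$. The other terms and the boundary value are bounded in the norms of \eqref{e:maxreg}, uniformly in the step, because $(v,q)\in\E$ and $\eta^i\in C^5$. For small $\tau$ we obtain $tv_t\in L^6(I;W^{2,6})$. Interpolation gives $t^{1/2}\nabla v_t\in L^6(I\times\cO)$, and the claim follows from $t^{-1/2}\in L^{6/5}(I)$.

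\smallskip
{\em Step 2: weak formulation.} Let $\Phi^i=\id+\mathcal H\eta^i$, where $\mathcal H$ is the harmonic extension to $\cO$ which vanishes on $\Gamma_f$. These maps are $C^3$ in $(t,x)$. For small $\tau$ they are diffeomorphisms onto the fluid regions, close to the identity. Set
\[
V^i=u^i\circ\Phi^i,\quad Q^i=p^i\circ\Phi^i,\quad J^i=\det\nabla\Phi^i,\quad M^i=\cof\nabla\Phi^i,
\]
and let $\epsilon^i(\phi)$ be the symmetric part of $\nabla\phi\,(\nabla\Phi^i)^{-1}$. Then $M^i:\nabla V^i=0$, and
\begin{multline}\label{e:weak}
\int_\cO\Big(J^iV^i_t+\nabla V^i(M^i)^T(V^i-\Phi^i_t)\Big)\cdot\phi
+\int_\cO\Big(2J^i\epsilon^i(V^i):\epsilon^i(\phi)-Q^iM^i:\nabla\phi\Big)\\
+\int_{\Omega_s}\big(w^i_{tt}\cdot\psi+\sigma(w^i):\nabla\psi\big)=\langle g,\psi\rangle
\end{multline}
for all $\phi\in H^1(\cO)$, $\psi\in H^1(\Omega_s)$ with $\phi=\psi$ on $\Gamma_s$ and $\phi=0$ on $\Gamma_f$. Write $V=V^1-V^2$, and likewise $w$ and $\Phi$. Since $\Phi=w$ and $\Phi_t=V$ on $\Gamma_s$,
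\[
\|\Phi\|_{H^1}\le C\|w\|_{H^1},\qquad\|\Phi_t\|_{H^1}\le C\|V\|_{H^1}.
\]

\smallskip
{\em Step 3: energy estimate.} To eliminate the difference of the pressures we correct the divergence of $V$, as in \cite{DM}. Let $\mathcal B$ be a right inverse of the divergence, bounded from $L^r(\cO)$ to $W^{1,r}(\cO)$ for $r=3/2$ and $r=2$, whose values vanish on $\Gamma_f$. To construct it, extend the datum by a constant to a function of mean zero on $\Omega$ and apply Bogovskii's operator. Put
\[
\rho=(M^1)^{-T}\mathcal B\big[(M^2-M^1):\nabla V^2\big].
\]
By the Piola identity, $M^1:\nabla(V-\rho)=0$. Let $\tilde\rho$ be a field on $\Omega_s$ with the same trace as $\rho$, obtained by reflection and cutoff. The fields $V^i$ and $\nabla V^i$ are bounded, and $W^{1,3/2}\subset L^2$. Hence
\begin{align*}
\|\rho\|_{H^1}+\|\tilde\rho\|_{H^1}&\le C\|w\|_{H^1},\\
\|\rho_t\|_{L^2}+\|\tilde\rho_t\|_{L^2}&\le C\|V\|_{H^1}+C\big(1+\|\nabla V^2_t\|_{L^6}\big)\|w\|_{H^1}.
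\end{align*}
Subtract the two identities \eqref{e:weak}, with $\phi=V-\rho$ and $\psi=w_t-\tilde\rho$, and let
\[
e=\int_\cO J^1|\phi|^2+\int_{\Omega_s}\big(|\psi|^2+\sigma(w):\epsilon(w)+|w|^2\big).
\]
By Korn's inequality $\|w\|_{H^1}^2\le Ce$, and so $\|V\|_{H^1}\le\|\phi\|_{H^1}+Ce^{1/2}$. The terms are estimated as follows.
\begin{itemize}
\item The viscous terms are at least $c\|\phi\|_{H^1}^2-Ce^{1/2}\|\phi\|_{H^1}$.
\item The pressure terms reduce to $\int Q^2(M^2-M^1):\nabla\phi$. Together with $\int(J^1-J^2)V^2_t\cdot\phi$ they are bounded by $C(\|Q^2\|_{L^\infty}+\|V^2_t\|_{L^6})\,e^{1/2}\|\phi\|_{H^1}$.
\item The convective terms, and the terms containing $\rho_t$, $\tilde\rho_t$, $\nabla\tilde\rho$, are bounded by $Ce^{1/2}\|\phi\|_{H^1}+C(1+\|\nabla V^2_t\|_{L^6})\,e$.
\item What remains equals $\frac12e'+O(e)$.
\end{itemize}
Young's inequality gives
\[
e'\le C\big(1+\|\nabla V^2_t\|_{L^6}+\|V^2_t\|_{L^6}^2+\|Q^2\|_{L^\infty}^2\big)\,e .
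\]
The coefficient is integrable, by Step 1 and the embedding $W^{1,6}\subset L^\infty$. Since $e(0)=0$, we get $e=0$, that is $w^1=w^2$ and $u^1=u^2$. The momentum equation and the stress condition then give $p^1=p^2$. \qed

\section{Application to optimal boundary control}\label{s:appl}
The counterpart for \eqref{e:fsi} of the full energy functional of \cite{B}, on an infinite time horizon, is
\begin{equation}\label{e:cost}
\int_0^\infty\Big(\|u\|_{L^2}^2+\int_{\Omega_s}\big(\sigma(w):\epsilon(w)+|w|^2+|w_t|^2\big)\,dx+\|g\|_{L^2(\Gamma_s)}^2\Big)\,dt .
\end{equation}
The minimization problem is meaningful only if some control has finite cost. For the damped linear model of \cite{B}, the control $g=0$ does. For the undamped nonlinear model we have the following.

\begin{corollary}\label{c:cost}
For every admissible state if $d=2$, and for every admissible state which is small in the sense of Theorem~\ref{t:main}~ii) if $d=3$, there is a control with compact support in time for which \eqref{e:fsi} has a unique global strong solution and \eqref{e:cost} is finite.
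\end{corollary}

\begin{proof}
Continue the control and the solution of Theorem~\ref{t:main} by zero after time $T$.
\end{proof}

This conclusion fails for the linearization at rest. In the linearized system, $u$ solves the Stokes equations in the fixed domain $\Omega_f$, and
\[
u=w_t,\qquad\sigma(w)\nu=(2\epsilon(u)-pI)\nu+g\qquad\text{on }\Gamma_s .
\]
Up to the value of the viscosity, it is the undamped Stokes-Lam\'e system of \cite{LT,BL}. The obstruction is the overdetermined eigenvalue problem identified in \cite{AT1}; we include the short computation.

\begin{proposition}\label{p:ball}
Let $\Omega_s$ be a ball. There are arbitrarily small admissible states from which, for every control $g$, the finite energy solution of the linearized system does not tend to rest and has infinite cost \eqref{e:cost}.
\end{proposition}

\begin{proof}
Let $W$ be the gradient of a nonconstant radial Neumann eigenfunction of the Laplacian in $\Omega_s$. Then $\cL W=-\omega^2W$ for some $\omega>0$. On $\Gamma_s$ we have $W=0$ and, by symmetry, $\sigma(W)\nu=c\,\nu$ with a constant $c$. The state $(0,W,0)$ is admissible, because all the $w_j$ vanish on $\Gamma_s$, and it can be scaled at will.

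For any solution issuing from this state, $\frac d{dt}\langle w,\nu\rangle=\langle u,\nu\rangle=0$, so $\langle w,\nu\rangle\equiv0$. By Green's formula, $f(t)=\int_{\Omega_s}w(t)\cdot W$ satisfies
\[
f''+\omega^2f=-c\,\langle w,\nu\rangle=0 .
\]
Thus $f(t)=\|W\|_{L^2}^2\cos\omega t$, whatever the control.
\end{proof}

With $g=0$, the same data give the periodic solution $u=0$, $w=W\cos\omega t$, $p=-c\cos\omega t$ of the nonlinear system \eqref{e:fsi}. Viscosity never damps this vibration, and by Proposition~\ref{p:ball} no interface force acts on it at the linear level. By Corollary~\ref{c:cost}, an interface force nevertheless extinguishes it in finite time when the amplitude is small. Since $u_0=0$ and $(W,0)\in X$, Proposition~\ref{p:core} gives the same conclusion for any amplitude, also when $d=3$. The existence of an optimal control for the nonlinear problem, and its feedback synthesis, are not addressed here.

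\end{document}
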